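# Shrinkage That Harms No Subgroup: the Sharp Gain from Confounded Data in a Gaussian Leaf Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking trial estimates of heterogeneous treatment effects toward observational estimates can lower the average error while raising it in confounded subgroups. We determine how much benefit survives when such harm is forbidden. The setting is a fixed partition into $J$ leaves, with independent Gaussian leaf estimates whose known variances are inversely proportional to leaf size. For every bias vector, every union of at least $k$ leaves must have mean square error no larger than under the trial alone. Let $\Gamma$ be the largest fraction of the oracle gain that can then be obtained when the bias is zero. We prove that $\Gamma=0$ for $k\le2$, that $\Gamma$ has order $\sqrt{\log\log J/\log J}$ for each fixed $k\ge3$, and that $\Gamma\to1$ if and only if $k/\sqrt J\to\infty$. When $k\to\infty$ and $k/\sqrt J\to0$, we obtain the exact asymptotics $\Gamma\sim(4/\pi)\sqrt{\log L_*}/L_*$, where $L_*$ is the detection boundary for $k$ nonzero means among $J$. If only the nodes of decision trees on $p$ binary covariates are protected, the critical subgroup size falls from $\sqrt J=2^{p/2}$ to order $\log p\,\log\log p$. All the estimators are explicit.

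## 1 Introduction

Randomized trials estimate heterogeneous treatment effects (HTE) without bias, but they are usually too small to do so precisely. Observational studies are large, but may be confounded. The Fused and Accurate Shrinkage Tree (FAST) of Gu et al. (2023) combines the two without a model for the confounding. In every leaf, it shrinks the trial estimate toward the observational one with a locally chosen weight. Their Theorem 1(i) states that this reduces the mean square error (MSE) on the two children of any split. Such a local guarantee is what an HTE analysis needs, since its conclusions are reported subgroup by subgroup. However, the argument uses the oracle weight, which depends on the unknown bias.

Feasible guarantees are mostly about averages. Green and Strawderman (1991) and Rosenman et al. (2023) dominate the unbiased estimator in total MSE. Recent work also treats an aggregate loss (Wang and Lin, 2026; Yang et al., 2026; Bhagwat et al., 2026). Stein-type rules can harm atypical components, which led Efron and Morris (1972) to limit the shrinkage. Limited rules bound the harm to a single component but cannot remove it (Bickel, 1983; Armstrong et al., 2025; Koenker and Gu, 2026).

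The closest earlier work is that of Brown (1975) and Shinozaki (1980), who studied when one estimator dominates the usual one under a whole class of weighted losses. In particular, a James–Stein rule with a small enough constant harms no set of $k\ge3$ coordinates. That rule keeps only a fraction $O(k/J)$ of the oracle gain. To our knowledge, the largest attainable gain has not been determined.

This paper determines it in the Gaussian leaf model of Assumption 1, with the gain measured at zero bias. The contributions are as follows. (i) When all subgroups of at least $k$ leaves are protected, we find the order of the optimal gain for every $k$ and $J$. For fixed $k\ge3$ it is exponentially larger than $k/J$, and it tends to one exactly when $k/\sqrt J\to\infty$. (ii) For $k\to\infty$ with $k=o(\sqrt J)$, we find the exact constant. It involves the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). (iii) For families of subgroups with bounded overlap, we give local rules whose gain does not depend on $J$. They have the optimal order for tree nodes on binary covariates when $k\ge4$ is a power of two.

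## 2 Background and motivation

### 2.1 Notations

Let $Q_1,\dots,Q_J$ be a fixed partition of the covariate space, with $J\ge3$ and leaf probabilities $\pi_j>0$. In leaf $j$, the effect is $\tau_j$ and the confounding bias is $b_j$. A trial of size $n$ gives the estimate $\hat\tau_{u,j}$, and an observational study of size $m$ gives $\hat\tau_{b,j}$.

**Assumption 1.** *The $2J$ estimates are independent, with*
$$\hat\tau_{u,j}\sim N(\tau_j,\sigma_{u,j}^2),\quad \hat\tau_{b,j}\sim N(\tau_j+b_j,\sigma_{b,j}^2),\quad \sigma_{u,j}^2=\frac{s_u^2}{n\pi_j},\quad \sigma_{b,j}^2=\frac{s_b^2}{m\pi_j}.$$
*The variances are positive and known. The vectors $\tau,b\in\mathbb R^J$ are unrestricted.*

Put $\sigma_j^2=\sigma_{u,j}^2+\sigma_{b,j}^2$ and $\bar w=\sigma_{u,j}^2/\sigma_j^2$, which does not depend on $j$. The pooled estimates $P_j=\bar w\hat\tau_{b,j}+(1-\bar w)\hat\tau_{u,j}$ are independent of the standardized discrepancies
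$$Z_j=(\hat\tau_{u,j}-\hat\tau_{b,j})/\sigma_j=\theta_j+\xi_j,\qquad \theta_j=-b_j/\sigma_j,\qquad \xi\sim N(0,I_J).$$
A *fusion rule* is a measurable map $\delta:\mathbb R^J\to\mathbb R^J$. It defines the estimator $\hat\tau_j=P_j+\bar w\sigma_j\delta_j(Z)$, for which
$$\pi_j\,\mathbb E(\hat\tau_j-\tau_j)^2=\frac{s_u^2}{n}\{1+\bar w\,\Delta_j(\theta,\delta)\},\qquad \Delta_j(\theta,\delta)=\mathbb E_\theta\{\delta_j(Z)-\theta_j\}^2-1.\tag{1}$$
The rule $\delta(Z)=Z$ gives the trial estimator, and $\delta=0$ gives the pooled one. For $\delta(z)=z-g(z)$, Stein's (1981) identity states that
$$\Delta_j=\mathbb E_\theta\{g_j^2-2\partial_jg_j\},\tag{2}$$
whenever $g$ is locally Lipschitz and $g_j,\partial_jg_j$ grow at most polynomially.

We write $\varphi_v$ for the $N(0,v)$ density, $\varphi=\varphi_1$, $|\cdot|$ for the Euclidean norm or the cardinality, and $z_G=(z_j)_{j\in G}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

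### 2.2 Subgroup safety

A *subgroup* is a set $G$ of leaves, and we put $\Delta_G=\sum_{j\in G}\Delta_j$. By (1), fusion increases the MSE in $G$ exactly when $\Delta_G>0$.

A rule is *$\mathcal G$-safe* if $\Delta_G(\theta,\delta)\le0$ for all $G\in\mathcal G$ and all $\theta\in\mathbb R^J$. Its gain and the optimal gain are
$$\gamma(\delta)=-\frac1J\sum_{j=1}^J\Delta_j(0,\delta),\qquad \Gamma(\mathcal G)=\sup\{\gamma(\delta):\delta\text{ is }\mathcal G\text{-safe}\}.$$
At $b=0$ the oracle pools the data and has gain one. Thus $\Gamma$ is the fraction of the oracle gain that is compatible with safety. Lemma 1 shows that estimators not of the above form cannot guarantee more.

Let $\mathcal A_k$ be the family of all subgroups with at least $k$ leaves. It contains, for each $b$, the $k$ leaves on which the rule does worst. By averaging over subsets, $\mathcal A_k$-safety only needs to be checked for $|G|=k$.

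### 2.3 Shrinkage estimation

With known variances and negligible $\sigma_b$, the leaf rule of FAST has $g_j=z_j/(1+z_j^2)$. By (2),
$$\Delta_j=\mathbb E\frac{3Z_j^2-2}{(1+Z_j^2)^2}\sim\frac3{\theta_j^2}\qquad(|\theta_j|\to\infty).$$
It therefore harms any subgroup, however large, whose leaves are all strongly confounded.

For the James–Stein rule $g=\alpha z/|z|^2$ with $\alpha>0$,
$$\Delta_G=\mathbb E\Big\{-\frac{2\alpha|G|}{|Z|^2}+\frac{(\alpha^2+4\alpha)|Z_G|^2}{|Z|^4}\Big\}.$$
This is nonpositive on $\mathcal A_k$ if $\alpha\le2k-4$. Letting $|\theta_G|\to\infty$ shows that the condition is also necessary. The gain is then at most $2\alpha/J\le4k/J$.

## 3 Methodology

Our rules use the discrepancies to measure how biased a protected subgroup could be, and limit the shrinkage accordingly.

### 3.1 Global fusion for large subgroups

For $k$ well above $\sqrt J$, we use
$$\delta(z)=\Big(1-\frac1{V(z)}\Big)z,\qquad V(z)=1+\frac{(|z|^2-J-k/4)_+}{k}.\tag{3}$$
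The quantity $|z|^2-J$ estimates the total squared bias. Dividing it by $k$ allows for all of this bias lying in one subgroup.

### 3.2 Adaptive fusion for small subgroups

For smaller $k$, the noise in $|z|^2$ is too large. We use a thresholded statistic, in the spirit of Collier et al. (2017). For $t\ge0$, let
$$T(z)^2=\sum_j(|z_j|-t)_+^2,\quad m_0=\mathbb E_0T^2,\quad W=(T-\sqrt{m_0})_+,\quad N=3(1+t)+W.\tag{4}$$
Since $T$ is the distance to a cube, $T$, $W$ and $N$ are 1-Lipschitz. With $N_j=N$ for all $j$, we define
$$\delta^0_j(z)=\Big(1-\frac{c_0}{N_j^2}\Big)z_j,\qquad \delta^1_j(z)=z_j-\min\Big\{1,\Big(12-\frac{N_j}L\Big)_+\Big\}\,h(z_j).\tag{5}$$
Here $c_0$ is a constant, and $h$ is the explicit function of Lemma 2. It is designed to gain as much as possible at zero without harming a leaf whose standardized bias is below $L$. The final rule is a convex combination of $\delta^0$ and $\delta^1$.

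**Comment** The rule $\delta^1$ supplies the gain, and switches itself off when $N$ is large. The rule $\delta^0$ gives a small improvement on every subgroup at every $\theta$. That improvement pays for the errors of the switch, so safety holds exactly.

### 3.3 Local fusion for tree nodes

For a general family $\mathcal G$, call two leaves adjacent if they share a subgroup in $\mathcal G$. Let $d(j,G)$ be the resulting graph distance from $j$ to $G$. With $\rho=0.95$, $t\ge0$ and $B\ge1$, put
$$V_G(z)^2=\frac1{|G|}\sum_{i\in G}\max(z_i^2,t^2),\qquad N_j=\max\Big\{B,\ \max_{G\in\mathcal G}\rho^{d(j,G)}V_G\Big\}.\tag{6}$$
We use (5) with these $N_j$. The influence of a confounded region then decays geometrically with distance.

## 4 Theoretical guarantee

Define
$$\Lambda(s)=\sqrt{\frac{\log(e+s)}{1+s}},\qquad \lambda(L)=\frac4\pi\frac{\sqrt{\log L}}L .$$
For $k<\sqrt J$, define the detection boundary
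$$L_*=\begin{cases}\sqrt{2\log J}-\sqrt{2\log k},&k<J^{1/4},\\ \sqrt{\log(J/k^2)},&k\ge J^{1/4}.\end{cases}\tag{7}$$
In both cases $L_*^2\asymp\log(J/k^2)$.

**Theorem 1** (Protection of all subgroups). *Suppose Assumption 1 holds and $1\le k\le J$.*

*(i) If $k\le2$, then $\Gamma(\mathcal A_k)=0$.*

*(ii) If $k\ge3$, then $\Gamma(\mathcal A_k)\asymp\Lambda(s)$ with $s=\max\{0,\log(J/k^2)\}$.*

*(iii) If $k\to\infty$ and $J/k^2\to\infty$, then*
$$\Gamma(\mathcal A_k)=(1+o(1))\,\frac4\pi\,\frac{\sqrt{\log L_*}}{L_*}.$$

*(iv) For all $k$, we have $\Gamma(\mathcal A_k)\le1-ce^{-Ck^2/J}$. If $k\ge C\sqrt J$, the rule (3) has gain at least $1-Ce^{-ck^2/J}$, and for all $\theta$ and $G\in\mathcal A_k$,*
$$\Delta_G(\theta,\delta)\le-\frac{|G|}{2(1+|\theta|^2/k)}.$$
*In particular, $\Gamma(\mathcal A_k)\to1$ if and only if $k^2/J\to\infty$.*

Part (i) follows from classical admissibility. It shows that no data-driven rule can gain while protecting every pair of leaves. Part (ii) shows that the situation changes abruptly at three leaves.

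Part (iii) combines two facts. First, $k$ leaves with biases below $L_*$ cannot be detected, so each leaf must in effect be protected against all such biases. Second, the best gain of a single leaf under this constraint is asymptotically $\lambda(L_*)$.

**Theorem 2** (Protection under bounded overlap). *Suppose Assumption 1 holds and $k\ge3$. Let every $G\in\mathcal G$ have between $k$ and $3k$ leaves, and let every leaf lie in at least one and at most $K$ members of $\mathcal G$. Put $s=\log(kK)/k$. Then $\Gamma(\mathcal G)\ge c\Lambda(s)$. If $s\le c$, then $\Gamma(\mathcal G)\ge1-Ce^{-ck}$.*

Now let the leaves be the cells of a grid in $p$ covariates, and let $\mathcal T_k$ be the family of boxes with at least $k$ cells. These are the nodes of that size in all axis-aligned trees on the grid.

**Theorem 3** (Protection of all tree nodes). *Suppose Assumption 1 holds and $3\le k\le J$. Put $s=\log k\,\log(2p)/k$.*

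*(i) We have $\Gamma(\mathcal T_k)\ge c\Lambda(s)$. If $s\le c$, then $\Gamma(\mathcal T_k)\ge1-Ce^{-ck}$.*

*(ii) If the covariates are binary and $k=2^r$ with $2\le r\le p$, then $\Gamma(\mathcal T_k)\asymp\Lambda(s)$.*

## 5 Examples

We give two consequences of the theorems, both under Assumption 1.

**Subgroups of polynomial size** Let $k=\lceil J^\beta\rceil$ with $\beta\in(0,1)$ fixed. For $\beta<1/2$,
$$\Gamma(\mathcal A_k)\sim\frac2\pi\sqrt{\frac{\log\log J}{\varrho(\beta)\log J}},\qquad \varrho(\beta)=\begin{cases}(1-\sqrt\beta)^2,&\beta\le1/4,\\ 1/2-\beta,&\beta\ge1/4.\end{cases}$$
For $\beta>1/2$, the gain tends to one. The safe James–Stein rule has gain $O(J^{\beta-1})$ in both ranges.

**Binary covariates** With $J=2^p$ cells, nearly full gain under protection of all subgroups requires $k\gg2^{p/2}$. For tree nodes, with $k$ a power of two, $k\ge C\log p\,\log\log p$ suffices as $p\to\infty$. The gain tends to zero when $k=o(\log p\,\log\log p)$.

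## 6 Discussion

In the Gaussian leaf model, confounded data can be used without harming any subgroup of three or more leaves. The attainable gain is governed by how well a biased subgroup can be detected. Restricting protection to tree nodes makes detection much easier, and greatly reduces the subgroup size needed for nearly full gain.

Several questions remain open. The exact constant for fixed $k$ is not determined here, and the asymptotics in Theorem 1(iii) set in slowly. Our optimality statements concern the gain at zero bias, so the optimal gain at a general bias vector is unknown. Finally, we treat the partition as fixed and the variances as known. Non-Gaussian leaf estimates, and partitions learned from the same data, need further arguments.

# APPENDIX

Two standard facts are used repeatedly. First, $\Delta_j$ is convex in $\delta$. Second, a 1-Lipschitz function $F$ of $Z$ has variance at most one, and each of the events $\pm(F-\mathbb EF)>x$ has probability at most $e^{-x^2/2}$. The supporting lemmas are proved in Appendix D.

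## A Proof of Theorem 1

**Part 1 (Claim (i)).** Fix a pair $G$, and set $\theta_j=0$ outside $G$. Then $\delta_G(Z)$ is a randomized estimator of a bivariate normal mean. If $\delta$ is safe, its risk is at most 2 everywhere. The observation is admissible under squared error in dimension two (Stein, 1956), so $\Delta_G(0,\delta)=0$. Averaging over pairs gives $\gamma(\delta)=0$.

**Part 2 (Claim (iv)).**

*Step 1 (Safety of (3)).* Let $|G|=k$. By (2),
$$\Delta_G\le\mathbb E\{-2k/V+(1+4/k)|Z_G|^2/V^2\}.$$
Put $\epsilon=\sqrt J/k\le1$ and $\bar V=1+(|\theta|^2-k/4)_+/k$. Then
$$\tfrac34(1+|\theta|^2/k)\le\bar V\le1+|\theta|^2/k.$$
We have $k|V-\bar V|\le|2\langle\theta,\xi\rangle+|\xi|^2-J|$ and $k^{-1/2}\le\epsilon$. Hence $\|V-\bar V\|_{L^8}\le C\epsilon\sqrt{\bar V}$. Considering $V\ge\bar V/2$ and $1\le V<\bar V/2$ separately gives
$$|\bar V/V-1|\le2|V-\bar V|/\bar V+4|V-\bar V|^2/\bar V .$$
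Thus $\|\bar V/V-1\|_{L^4}\le C\epsilon$. Also $\||Z_G|^2\|_{L^2}\le C(k+|\theta_G|^2)$, so Cauchy–Schwarz gives
$$\mathbb E\frac1V\ge\frac{1-C\epsilon}{\bar V},\qquad \mathbb E\frac{|Z_G|^2}{V^2}\le(1+C\epsilon)\frac{k+|\theta_G|^2}{\bar V^2}\le\frac43(1+C\epsilon)\frac k{\bar V}.$$
For small $\epsilon$, it follows that $\Delta_G\le-k/(2\bar V)$. Averaging over $k$-subsets covers larger groups.

*Step 2 (Gain of (3)).* We have $|\delta(z)|\le|z|$, and $\delta(z)=0$ unless $|z|^2>J+k/4$. Cauchy–Schwarz and the chi-square tail bound give $1-\gamma(\delta)\le Ce^{-ck^2/J}$.

*Step 3 (Converse).* Let $\mathsf G$ be a uniform random $k$-subset. Set $\theta_j=2$ on $\mathsf G$ and $\theta_j=0$ elsewhere. Safety gives $J^{-1}\sum_j\mathbb E\{(\delta_j-2)^2\mid j\in\mathsf G\}\le1$, and hence
$$J^{-1}\sum_j\mathbb E(\delta_j\mid j\in\mathsf G)\ge1.$$
The likelihood ratio of $Z$ given $j\in\mathsf G$, with respect to $\mathbb P_0$, has second moment $e^4\mathbb Ee^{4H}$. Here $H$ is the overlap of two independent uniform $(k-1)$-subsets of a set of size $J-1$. The hypergeometric law is dominated in convex order by the binomial (Hoeffding, 1963), so $\mathbb Ee^{4H}\le\exp(e^4k^2/J)$. Cauchy–Schwarz now yields
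$$1\le\{1-\gamma(\delta)\}\,e^4\exp(e^4k^2/J).$$

**Part 3 (Lower bounds on $\Gamma$ in (ii) and (iii)).** Let $k\ge3$, and define $\Psi(x)=\mathbb E(|x+\xi_1|-t)_+^2$. This function is even and convex. It satisfies $\Psi(x)\ge(|x|-t)_+^2$ and $\Psi(0)\le e^{-t^2/2}$. Write $\bar N=\mathbb E_\theta N$ and
$$M=\mathbb E_\theta T^2-m_0=\sum_j\{\Psi(\theta_j)-\Psi(0)\}.$$
Every summand is nonnegative. Since $T\le W+\sqrt{m_0}$,
$$M\le\mathbb EW^2+2\sqrt{m_0}\,\mathbb EW\le\bar N^2+1+2\sqrt{m_0}\,\bar N.\tag{8}$$

*Step 1 (A uniform margin).* Suppose $m_0\le k^2$. We show that, for a small absolute constant $c_0$ in (5),
$$\Delta_G(\theta,\delta^0)\le-c\,k\,\mathbb E_\theta N^{-2}\qquad\text{for all }\theta\text{ and }|G|=k.\tag{9}$$
Where $W>0$, Cauchy–Schwarz gives
$$\sum_{j\in G}z_j\partial_jN=\frac1T\sum_{j\in G}\{(|z_j|-t)_+^2+t(|z_j|-t)_+\}\le T+t\sqrt k\le W+k(1+t)\le\frac{kN}3 .$$
The last inequality uses $k\ge3$. Where $W=0$, the gradient vanishes almost everywhere. By (2),
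$$\Delta_G(\theta,\delta^0)\le-\tfrac23c_0k\,\mathbb EN^{-2}+c_0^2\,\mathbb E(|Z_G|^2N^{-4}).$$
By (8) and $m_0\le k^2$,
$$|\theta_G|^2\le2kt^2+2(M+k)\le Ck\bar N^2.$$
Concentration and $N\ge3$ give $\mathbb EN^{-8}\le(2/\bar N)^8+e^{-\bar N^2/8}\le C\bar N^{-8}$. Cauchy–Schwarz and Jensen's inequality then give
$$\mathbb E(|Z_G|^2N^{-4})\le Ck\bar N^{-2}\le Ck\,\mathbb EN^{-2}.$$
This proves (9).

At $\theta=0$ we have $\mathbb ET\le\sqrt{m_0}$, so $\mathbb P_0(W>x)\le e^{-x^2/2}$. The choice $t^2=2s$ ensures $m_0\le k^2$, and (9) gives $\gamma(\delta^0)\ge c/(1+s)$. This proves the lower bound in (ii) whenever $J/k^2$ is bounded.

*Step 2 (The optimal order).* Fix $\eta\in(0,1/10]$, and let $J/k^2$ be large. Set
$$t=\min\{2L_*,\sqrt{2\log J}\},\qquad u=t-L_*\in(0,L_*],\qquad L=(1+3\eta)L_*.$$
If $k\ge J^{1/4}$, then $u=L_*$ and $\sqrt{m_0}\le k^2/\sqrt J=ke^{-u^2/2}$. If $k<J^{1/4}$, then $m_0\le1=ke^{-u^2/2}$. In both cases,
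$$\max(1,\sqrt{m_0})\le ke^{-u^2/2}.\tag{10}$$
In particular, (9) holds. Since $t\ge L/2$ and $N\ge L$, Lemma 3 applies. Using $\sum_{j\in G}|\partial_jN|\le\sqrt k$, it gives, for $|G|=k$,
$$\Delta_G(\theta,\delta^1)\le C_\eta\,\mathbb E\Big[\Big(U_G\,\mathbf 1\{N<12L\}+\sqrt k+\frac kL\Big)N^{-2}\Big],\quad U_G=\#\{j\in G:|Z_j|>L\}.\tag{11}$$
We have $3(1+t)\le10L$, so $\mathbb P_0(N>11L)\le e^{-L^2/2}$. Lemma 3 therefore also gives
$$\gamma(\delta^1)\ge(1-4\eta-o(1))\lambda(L)\qquad(L\to\infty).\tag{12}$$
Take $\eta=1/10$. The right side of (11) is at most $Ck\,\mathbb EN^{-2}$. By (9), the rule $(1-\alpha)\delta^0+\alpha\delta^1$ is safe for a small absolute constant $\alpha$. Its gain is at least $\alpha\gamma(\delta^1)\ge c\Lambda(s)$. This completes the lower bound in (ii).

*Step 3 (The exact constant).* Now let $k\to\infty$ and $J/k^2\to\infty$, with $\eta$ fixed. We claim that the right side of (11) is $o(k)\,\mathbb EN^{-2}$, uniformly in $\theta$ and $G$. Only the term containing $U_G$ needs attention.

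Suppose first that $\bar N>24L$. That term is then at most $C_\eta ke^{-\bar N^2/8}=o(k)\bar N^{-2}$, as required.

Suppose next that $\bar N\le24L$. By (8) and (10), $M\le CL^2ke^{-u^2/2}$. Put $L_1=(1+2\eta)L_*$. Each leaf with $|\theta_j|\ge L_1$ contributes at least $m_1=\Psi(L_1)-\Psi(0)$ to $M$. We show that
$$m_1e^{u^2/2}/L^2\to\infty.\tag{13}$$

- If $u\le\eta L_*$, then $k<J^{1/4}$ and $e^{u^2/2}=k$. Also $L_1-t\ge\eta L_*$, so $m_1\ge\eta^2L_*^2-1$. This gives (13).
- If $u>\eta L_*$, then
$$\Psi(L_1)\ge\mathbb P(\xi_1\ge u-\eta L_*+1)\ge\exp\{-(u-\eta L_*)^2/2-CL_*\}.$$
Since $u^2-(u-\eta L_*)^2\ge\eta^2L_*^2$ and $\Psi(0)e^{u^2/2}\le1$, we again get (13).

Thus at most $M/m_1=o(k)$ leaves have $|\theta_j|\ge L_1$. Every other leaf has $\mathbb P(|Z_j|>L)\le\mathbb P(|\xi_1|>\eta L_*)=o(1)$. Hence $\mathbb EU_G=o(k)$. Since $N\ge L$ and $\mathbb EN^{-2}\ge(24L)^{-2}$, the claim follows.

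By (9), the rule $\eta\delta^0+(1-\eta)\delta^1$ is eventually safe. By (12), its gain is at least $(1-C\eta-o(1))\lambda(L_*)$. Letting $\eta\downarrow0$ proves the lower bound in (iii).

**Part 4 (Upper bounds on $\Gamma$ in (ii) and (iii)).** Since $\Gamma\le1$, we may assume that $L_*$ is large. Put $L=(1-\eta)L_*$. We apply Lemma 4 to the set $\mathsf G$ that contains each leaf independently with probability $\varepsilon=kL/J$.

If $|\mathsf G|\ge k$, safety gives $\Delta_{\mathsf G}\le0$. Otherwise, enlarging $\mathsf G$ to $k$ leaves and using $\Delta_j\ge-1$ gives $\Delta_{\mathsf G}\le k$. Chernoff's bound gives $\mathbb P(|\mathsf G|<k)\le e^{-kL/8}$. We may therefore take $\varsigma=e^{-L/8}$.

Let $\ell=(\varphi*\bar\nu)/\varphi$, with $\bar\nu$ as in Lemma 4. Given $j\in\mathsf G$, the other coordinates are independent with density $\{1+\varepsilon(\ell-1)\}\varphi$. For $a\in[0,1]$ and $x\ge-1$, we have $(\sqrt{1+x}-1)^2\le|x|^{1+a}$. Jensen's inequality gives $\int\ell^{1+a}\varphi\le e^{a(1+a)L^2/2}$. Total variation is at most the Hellinger distance, whose square is subadditive over products. So the distance $\vartheta$ in Lemma 4 satisfies
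$$\vartheta^2\le2J\varepsilon^{1+a}e^{a(1+a)L^2/2}\le2L^2\,k(k/J)^ae^{a(1+a)L^2/2}.$$
Choose $a=1$ if $k\ge J^{1/4}$, and $a=\sqrt{2\log k}/L_*$ otherwise. Substituting (7) shows that
$$k(k/J)^a=e^{-a(1+a)L_*^2/2},\qquad a(1+a)L_*^2\ge L_*.$$
Hence $\vartheta^2\le2L^2e^{-\eta L_*/2}$. Lemma 4 gives
$$\Gamma(\mathcal A_k)\le(1+C\eta+o(1))\lambda(L_*)\qquad(L_*\to\infty),$$
uniformly in $k\ge3$. This proves both upper bounds. ∎

## B Proof of Theorem 2

*Step 1 (A uniform margin).* Use the functions $N_j$ in (6). They are 1-Lipschitz. For $i,j\in G\in\mathcal G$,
$$N_j^2\ge|z_G|^2/|G|,\qquad \rho N_i\le N_j.$$
Almost everywhere, $\partial_jN_j$ is the derivative of a term attaining the maximum in (6). It is nonzero only if that term is $V_{G'}$ for some $G'\ni j$. Thus $z_j\partial_jN_j\le z_j^2/(kN_j)$. For $g_j=c_0z_j/N_j^2$, this gives
$$g_j^2-2\partial_jg_j\le-\frac{2c_0}{N_j^2}+\Big(c_0^2+\frac{4c_0}k\Big)\frac{z_j^2}{N_j^4}.\tag{14}$$
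Summing over $G$, with $N_G=\min_{j\in G}N_j$, we obtain
$$\Delta_G(\theta,\delta^0)\le-c_0\Big(2\rho^2-c_0-\frac4k\Big)|G|\,\mathbb EN_G^{-2}.\tag{15}$$
For $c_0=1/3$ and $k\ge3$, it follows that
$$\Delta_G(\theta,\delta^0)\le-\tfrac1{25}\sum_{j\in G}\mathbb EN_j^{-2}.\tag{16}$$
Moreover, $N_j\ge1$ is nondecreasing in $|z_j|$. Chebyshev's association inequality gives $\mathbb E_0(Z_j^2N_j^{-4})\le\mathbb E_0N_j^{-2}$. By (14), again for $c_0=1/3$,
$$\Delta_j(0,\delta^0)\le-\tfrac19\mathbb E_0N_j^{-2}.\tag{17}$$

*Step 2 (The size of $N_j$ at zero bias).* At most $(3kK)^{r+1}$ subgroups have $d(j,G)=r$. For each of them,
$$\mathbb P_0(V_G>t+1+x\sqrt{r+1})\le e^{-k(r+1)x^2/2}.$$
Also $\rho^r\sqrt{r+1}\le3$ and $\log(3kK)\le2ks$. A union bound gives, for $x^2\ge8s$,
$$\mathbb P_0\big(N_j>\max\{B,\ t+1+3x\}\big)\le2e^{-kx^2/4}.\tag{18}$$
For $x=3\sqrt s$, the right side is at most $1/2$.

*Step 3 (The gain).* If $s$ is bounded, take $t=0$, $B=1$ and $c_0=1/3$. By (16)–(18), $\delta^0$ is safe and has gain at least $c/(1+s)$.

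If $s$ is large, take $t=L=\sqrt s$, $B=1$ and $c_0=1/3$. Then $N_j\ge L$, and (18) gives $\mathbb P_0(N_j\le11L)\ge1/2$. Lemma 3, with $\eta=1/10$, yields
$$\Delta_j(\theta,\delta^1)\le C\,\mathbb EN_j^{-2},\qquad \gamma(\delta^1)\ge c\lambda(L).$$
By (16) and (17), $(1-\alpha)\delta^0+\alpha\delta^1$ is safe for a small absolute constant $\alpha$, and has gain at least $c\Lambda(s)$.

Finally, suppose $s\le1/7200$, which forces $k\ge7$. Take $t=0$, $B=1.1$ and $c_0=B^2$. By (15), $\delta^0$ is safe. We have $|\delta_j^0|\le|z_j|$, and $\delta_j^0=0$ when $N_j=B$. Applying (18) with $x=1/30$, and then Cauchy–Schwarz, gives $\mathbb E_0(\delta_j^0)^2\le Ce^{-ck}$. ∎

## C Proof of Theorem 3

**(i).** A box with at least $3k$ cells can be cut into two boxes, each containing at least a third of its cells. Hence every member of $\mathcal T_k$, including the whole grid, is a disjoint union of boxes with between $k$ and $3k$ cells. It suffices to protect these smaller boxes.

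Such a box has at most $\log_2(3k)$ sides longer than one cell. Given a cell that it contains, each of these sides is specified by an axis and two endpoints. Thus
$$K\le(1+9k^2p)^{\log_2(3k)},\qquad \frac{\log(kK)}k\le Cs+\frac{C(\log k)^2}k.$$
The last term is bounded. It is small when $s$ is small, because $k$ is then large. Theorem 2 gives both assertions.

**(ii).** Only the upper bound remains. We may assume that $L^2=r\log p/(4k)$ is large, since $1+L^2\asymp1+s$. Then $p\ge\max(r^4,16)$.

Apply Lemma 4 with $\mathsf G$ a uniform random $r$-dimensional subcube, so that $\varsigma=0$. Given $j\in\mathsf G$, its $r$ free axes are uniformly distributed. Two independent such subcubes share $2^I-1$ cells other than $j$, where $I$ is the number of common free axes. For $1\le i\le r$,
$$\mathbb P(I=i)\le(r^2/p)^i\le p^{-i/2},\qquad 2^i-1\le ik/r.$$
Since $\int(\varphi*\bar\nu)^2/\varphi\le e^{L^2}$, the chi-square divergence of $Z_{-j}$ from its null law is at most
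$$\sum_{i=1}^rp^{-i/2}e^{L^2ik/r}=\sum_{i=1}^rp^{-i/4}\le2p^{-1/4}\le2e^{-L^2}.$$
Therefore $\vartheta\le e^{-L^2/2}$, and Lemma 4 gives $\Gamma(\mathcal T_k)\le C\lambda(L)\le C\Lambda(s)$. ∎

## D Supporting lemmas

**Lemma 1** (Reduction to fusion rules). *Let $\hat\tau$ be any estimator based on the $2J$ leaf estimates. Suppose its MSE on each $G\in\mathcal G$ is at most that of the trial estimator, for all $(\tau,b)$. Suppose also that, at $b=0$ and for all $\tau$, its total MSE is at most $1-\bar w\gamma$ times that of the trial estimator. Then $\gamma\le\Gamma(\mathcal G)$.*

*Proof.* Write $\zeta=\mathbb EP$, so that $\tau_j=\zeta_j+\bar w\sigma_j\theta_j$. Give $\zeta$ the prior $N(0,vI)$. The marginal law of $P$ does not depend on $\theta$. Let $\delta^v_j(z)$ be the average, under this law, of $\{\hat\tau_j(P,z)-\mathbb E(\zeta_j\mid P)\}/(\bar w\sigma_j)$. By Jensen's inequality, the prior average of $\mathbb E(\hat\tau_j-\tau_j)^2$ is at least
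$$\operatorname{Var}(\zeta_j\mid P)+\bar w^2\sigma_j^2\{1+\Delta_j(\theta,\delta^v)\}.$$
As $v\to\infty$, the first term tends to $(1-\bar w)\sigma_{u,j}^2$. Hence $\Delta_G(\theta,\delta^v)\le o(1)$ for $G\in\mathcal G$, and $\gamma(\delta^v)\ge\gamma-o(1)$.

The rules $\delta^v$ are therefore bounded in $L^2(\mathbb P_0)$. By weak compactness and Mazur's lemma, convex combinations with $v\to\infty$ converge almost everywhere. By convexity and Fatou's lemma, the limit is safe and has gain at least $\gamma$. ∎

For a scalar rule $d$, write $\Delta(\theta,d)=\mathbb E\{d(\theta+\xi_1)-\theta\}^2-1$.

**Lemma 2** (The one-leaf problem). *Let $\eta\in(0,1/10]$, and let $L$ be sufficiently large in terms of $\eta$.*

*(i) There are a Lipschitz function $h$ and a function $q$ such that*
$$h^2-2h'\le C_\eta L^{-2}\mathbf 1\{|z|>L\}-q\ \text{ a.e.},\qquad \varphi*q\ge0,\qquad (\varphi*q)(0)\ge(1-4\eta)\lambda(L).$$
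*Moreover, $|q(z)|\le e^{-\eta z^2/2}$, and $|h(z)|\le C_\eta/L$ for $|z|\ge L/2$.*

*(ii) There is a nonzero measure $\nu$ on $[-L,L]$, of mass $|\nu|\le L^2$, such that every scalar rule $d$ satisfies*
$$\Delta(0,d)+\int\Delta(\theta,d)\,\nu(d\theta)\ge-(1+4\eta)\lambda(L).$$

*Proof.* Put $v=1/\eta$ and $\kappa=v/(1+v)=1/(1+\eta)$. Completing the square gives
$$\{\varphi*(\varphi_ve^{i\omega\,\cdot})\}(x)=\varphi_{1+v}(x)\exp(i\kappa\omega x-\kappa\omega^2/2).\tag{19}$$

**(i).** We deconvolve a Fejér kernel. Let $\Omega^2=(1-\eta)\log L$, and define
$$q_0(z)=\sqrt{\frac{\kappa v}{2\pi}}\ \varphi_v(z)\int_{-\Omega}^{\Omega}\Big(1-\frac{|\omega|}\Omega\Big)e^{\kappa\omega^2/2}\cos(\omega z)\,d\omega .$$
By (19),
$$(\varphi*q_0)(x)=\sqrt{\frac{\kappa v}{2\pi}}\ \varphi_{1+v}(x)\int_{-\Omega}^{\Omega}\Big(1-\frac{|\omega|}\Omega\Big)\cos(\kappa\omega x)\,d\omega\ \ge0,$$
and its value at zero is $\kappa\Omega/(2\pi)$. Since $v-\kappa=\kappa v$, we have $0<\int q_0\le1$. Also $|q_0|\le C_\eta\Omega L^{(1-\eta)/2}\varphi_v$.

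Choose $\beta\in[\eta,1]$ so that $q_1=(1-\eta)q_0+\beta\varphi_v$ has integral one. Define
$$H(z)=\frac2{(1+\eta)L-\min(|z|,L)},\qquad \alpha=2H(0),\qquad R(z)=\alpha\int_{|z|}^\infty q_1,$$
$$h(z)=\operatorname{sign}(z)\{H(z)-R(z)\},\qquad q=2\alpha(1-\eta)q_0.$$
The function $h$ is continuous at zero, and $h'=\tfrac12H^2\mathbf 1\{|z|<L\}+\alpha q_1$ almost everywhere. Hence
$$h^2-2h'=H^2\mathbf 1\{|z|>L\}+R^2-2HR-2\alpha\beta\varphi_v-q.$$
We have $H\le2/(\eta L)$, and a Gaussian tail bound gives $|R|\le C_\eta\alpha\Omega L^{(1-\eta)/2}\varphi_v$. So for large $L$,
$$R^2+2H|R|\le C_\eta\alpha\Omega^2L^{-\eta}\varphi_v\le2\alpha\beta\varphi_v.$$
This proves the differential inequality. Next,
$$(\varphi*q)(0)=(1-\eta)^{3/2}(1+\eta)^{-2}\lambda(L)\ge(1-4\eta)\lambda(L).$$
Finally, $\alpha\Omega L^{(1-\eta)/2}\to0$. Thus both $|q|$ and $|R|$ are at most $e^{-\eta z^2/2}$ for large $L$, which gives the remaining bounds.

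**(ii).** We hide an atom at zero in a lattice. Lattice priors also appear in the related problem of Mallows (1978) and Bickel (1983). Put
$$\Omega=(1+\eta)\sqrt{\log L},\qquad A=\frac\Omega{2\pi},\qquad \chi(x)=e^{-x^2/(2v)},$$
$$u(x)=\min\Big\{1,\frac{(L-|x|)_+}{(1-\eta)L}\Big\},\qquad F=\max(u^2,\chi).$$
Let $\mu$ be the sum of the density $A(F-\chi)$ and of atoms of mass $\chi(i/A)$ at the points $i/A$, $i\in\mathbb Z$. It has a unit atom at zero. By Poisson summation and (19), $f=\varphi*\mu=f_1+f_2$, where
$$f_1=A\,\varphi*F,\qquad f_2(z)=A(\varphi*\chi)(z)\sum_{l\ne0}e^{-\kappa l^2\Omega^2/2}\cos(\kappa l\Omega z).$$
Put $\epsilon=3L^{-(1+\eta)/2}$. Since $F\ge\chi$, for large $L$ we have
$$|f_2|\le\epsilon f_1,\qquad |f_2'|\le\epsilon A(\Omega+|z|)\,\varphi*\chi.$$
Therefore $\int(f_2')^2/f_1\le C_\eta\epsilon^2A\Omega^2=o(A/L)$. Convolution does not increase Fisher information, so
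$$\int\frac{(f_1')^2}{f_1}\le A\int\frac{(F')^2}F\le A\Big\{4\int(u')^2+\int_{|x|>\eta L}\frac{(\chi')^2}\chi\Big\}=\frac{(8+o(1))A}{(1-\eta)L}.$$
It follows that $\int(f')^2/f\le(1+3\eta)\lambda(L)$ for large $L$. Brown's (1971) identity states that
$$\inf_d\int\Delta(\theta,d)\,\mu(d\theta)=-\int(f')^2/f.$$

Let $\nu$ be $\mu$ restricted to $[-L,L]$, with the atom at zero removed. Its mass is $O(L\sqrt{\log L})$. Clipping $d$ to $[-L,L]$ does not increase its risk on that interval. For $|\theta|>L$, the clipped rule has risk at most $4\theta^2$, and $\int_{|\theta|>L}\theta^2\,d\mu=o(\lambda(L))$. Applying Brown's identity to the clipped rule proves (ii). ∎

**Lemma 3** (Cost of the switch). *Let $\eta,L,h,q$ be as in Lemma 2. Suppose that $N_j\ge L$ is 1-Lipschitz, is even and nondecreasing in $|z_j|$, and is constant in $z_j$ on $|z_j|\le L/2$. Then the rule $\delta^1$ in (5) satisfies*
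$$\Delta_j(\theta,\delta^1)\le C_\eta\,\mathbb E\Big[\frac{\mathbf 1\{|Z_j|>L,\ N_j<12L\}+|\partial_jN_j|+1/L}{N_j^2}\Big]-\mathbb P_\theta(N_j\le11L)\,(\varphi*q)(\theta_j).$$

*Proof.* Write $S=\min\{1,(12-N_j/L)_+\}$ and $g_j=Sh(z_j)$. Let $S^\circ\ge S$ be the value of $S$ when $z_j$ is replaced by zero. Since $S^2\le S$, Lemma 2(i) gives
$$g_j^2-2\partial_jg_j\le C_\eta L^{-2}S\,\mathbf 1\{|z_j|>L\}+2|h(z_j)||\partial_jS|+(S^\circ-S)q(z_j)-S^\circ q(z_j).$$
We bound the four terms in turn.

- The first term vanishes unless $N_j<12L$, where $L^{-2}\le144N_j^{-2}$.
- The second vanishes almost everywhere unless $|z_j|>L/2$ and $N_j\le12L$. There it is at most $C_\eta|\partial_jN_j|N_j^{-2}$.
- The third vanishes unless $|z_j|>L/2$ and $S^\circ>0$. In that case $N_j\le12L+|z_j|\le25|z_j|$, so $|q(z_j)|\le C_\eta|z_j|^{-3}\le C_\eta/(LN_j^2)$.
- For the fourth, $S^\circ$ is independent of $Z_j$, and $\varphi*q\ge0$. Hence
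$$\mathbb E\{S^\circ q(Z_j)\}=\mathbb ES^\circ\cdot(\varphi*q)(\theta_j)\ge\mathbb P_\theta(N_j\le11L)(\varphi*q)(\theta_j).$$

The result follows from (2). ∎

**Lemma 4** (A hidden subgroup). *Let $\eta,L,\nu$ be as in Lemma 2, and put $\bar\nu=\nu/|\nu|$. Let $\mathsf G$ be a random subgroup with $\mathbb P(j\in\mathsf G)=\varepsilon>0$ for every $j$. Draw $\theta_j$ independently from $\bar\nu$ on $\mathsf G$, and set $\theta_j=0$ elsewhere. Suppose that, for every $j$, the law of $Z_{-j}$ given $j\in\mathsf G$ is within total variation $\vartheta$ of $N(0,I)$. If $\mathbb E\Delta_{\mathsf G}(\theta,\delta)\le\varepsilon J\varsigma$ with $\varsigma\ge0$, then*
$$\gamma(\delta)\le(1+4\eta)\lambda(L)+(1+L^2)\vartheta+L^2\varsigma.$$

*Proof.* Fix $j$. Let $P_0$ and $P_1$ be the null and the conditional laws of $Z_{-j}$. Given $j\in\mathsf G$, the variable $\theta_j$ is independent of $Z_{-j}$. For each value $y$ of $Z_{-j}$, let $d_y$ be $\delta_j$ viewed as a function of $z_j$. Put
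$$a_0(y)=\Delta(0,d_y)\ge-1,\qquad a_1(y)=\int\Delta(\theta,d_y)\,\nu(d\theta)\ge-|\nu|.$$
By Lemma 2(ii), $a_0+a_1\ge-(1+4\eta)\lambda(L)$. Integrate this inequality against $\min(P_0,P_1)$. Each of $P_0$ and $P_1$ has remaining mass at most $\vartheta$, on which we use the two lower bounds above. This gives
$$\Delta_j(0,\delta)+|\nu|\,\mathbb E\{\Delta_j(\theta,\delta)\mid j\in\mathsf G\}\ge-(1+4\eta)\lambda(L)-(1+|\nu|)\vartheta.$$
The average over $j$ of the conditional expectations equals $\mathbb E\Delta_{\mathsf G}/(\varepsilon J)\le\varsigma$. Averaging the display over $j$ completes the proof. ∎
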